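# On Dimension-Free Forgetting and Stability of Score-based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of an error made at noise variance $t$ survives the reverse diffusion? We determine the worst case, up to universal constants, for sub-Gaussian data, which is the largest class for which relative entropy can contract. The answer depends only on the operator norm $v$ and the Frobenius norm $\tau$ of a variance proxy. Relative entropy contracts by a factor of order $v/t+\tau^2/t^2$. We also find the worst output error for every size of input error, and its exact asymptotic slope $4vt/(v+t)^2$ for $t\ge v$. For unit-scale data in $\mathbb R^d$, forgetting thus becomes effective at $t\asymp\sqrt d$, whereas minorization arguments need $t\gtrsim d$. The same factor discounts the local errors of an arbitrary sampler, in a total variation bound whose constant depends on neither the dimension nor the mesh. No density, smoothness, convexity or functional inequality is assumed.

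## 1 Introduction

A score-based generative model (SGM) turns noise into data by simulating the time reversal of a diffusion (Ho et al., 2020; Song et al., 2021). The simulation starts from the wrong law, uses a learned score and takes finite steps. Yet mistakes made at high noise barely affect the output. Strasman et al. (2026) explained this by forgetting of the backward Markov process. For dissipative data they proved drift and minorization conditions, and deduced from Harris' theorem that local errors are geometrically discounted. Their contraction gap over a step of variance $\Delta$ contains a factor $\exp(-r^2/\Delta)$, with $r^2$ at least proportional to $d$. The certified discount therefore disappears on fine grids and in high dimension, and they leave sharper estimates open.

Good rates are known when the data satisfy a functional inequality. A log-Sobolev constant $K$ gives the entropy contraction factor $K/(K+t)$ (Y. Chen et al., 2022; see also Klartag and Ordentlich, 2024). Discounted score errors follow from a log-Sobolev inequality (Dupuis et al., 2026) or, up to an undiscounted second-order term, from a Poincaré inequality (Giapitzakis et al., 2026). For nearly arbitrary data the Fisher divergence contracts (Z. Chen et al., 2026), but it does not control the weights of separated modes.

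For other data one can wait until the noise creates a log-Sobolev inequality (Bardet et al., 2018; H.-B. Chen et al., 2021). Under a sub-Gaussian variance proxy $v$, this happens for $t>v$ (Wang and Wang, 2016) and can fail for $t<v$ (Block et al., 2022). The dimension-free estimate of H.-B. Chen et al. uses exponential moments of the squared distance between two samples. It gives a constant of order $t$ only once $t$ exceeds the total variance of the data, typically $vd$.

**Contributions.** We identify the true amount of forgetting.

- Theorems 3.2 and 3.3 give matching upper and lower bounds on the output error, for all noise levels and all input errors.
- Corollary 3.4 gives a log-Sobolev inequality for Gaussian convolutions in which the Frobenius norm replaces the trace. This lowers the required noise from $vd$ to the optimal $v\sqrt d$.
- Theorem 4.2 propagates all local errors of a sampler with the optimal discount and no undiscounted remainder.

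Instead of coupling two trajectories, we run many copies (replicas) of the backward process from one state. Only inner products between distinct outputs then appear, and these have size $\sqrt d$ rather than $d$.

Several ingredients are borrowed. The Gaussian comparison in Lemma B.1 comes from proofs of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Lemma B.3 uses the good lower tails of convex functions (Bobkov and Götze, 1999; Paouris and Valettas, 2018). Interpolation in the number of replicas is an entropic version of the convexity theorem of W.-K. Chen (2023). The tree in Appendix D is inspired by hierarchical bounds for spin glasses (Guerra, 2003).

## 2 Background

### 2.1 Notations

The letters $C,c$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\gamma=\mathcal N(0,I_d)$, and $\mathcal L(Z)$ for the law of $Z$. The log-Sobolev constant $C_{\rm LS}(\mu)$ is the best constant in $\mathrm{Ent}_\mu(f^2)\le 2C_{\rm LS}(\mu)\int|\nabla f|^2d\mu$.

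We freely use the chain rule and data processing for relative entropy, the Donsker–Varadhan formula and Talagrand's inequality:

$$\log\int e^f d\mu=\sup_\nu\Big\{\int f\,d\nu-\mathrm{KL}(\nu\|\mu)\Big\},\tag{DV}$$

$$W_2^2\big(\nu,\mathcal N(x,hI_d)\big)\le 2h\,\mathrm{KL}\big(\nu\|\mathcal N(x,hI_d)\big).\tag{T}$$

The right side of (T) also bounds the squared distance between the two means. Finally, $C_{\rm LS}(\gamma)=1$ and $\int|f-\gamma(f)|\,d\gamma\le2\int|\nabla f|\,d\gamma$ (Bakry et al., 2014).

**Score-based generative models.** The usual forward equation is $d\overrightarrow X_r=-\alpha\beta_r\overrightarrow X_r\,dr+\sqrt{2\beta_r}\,dB_r$. Multiplying by $\exp(\alpha\int_0^r\beta)$ turns its solution into the data plus a time-changed Brownian motion. Relative entropy and total variation are invariant under this rescaling. Every variance exploding or variance preserving schedule thus reduces to

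$$X_t=X+B_t,\qquad X\sim\pi,\qquad p_t=\mathcal L(X_t),$$

where $\pi$ is the data distribution and $t$ is the inverse signal-to-noise ratio. The exact backward kernels are $Q_{t,t'}(x,\cdot)=\mathcal L(X_{t'}\mid X_t=x)$ for $t'\le t$. We write $Q_t=Q_{t,0}$, so that $p_tQ_t=\pi$. If a sampler has law $\nu$ at level $t$ and makes no further mistake, its output has law $\nu Q_t$.

## 3 Forgetting of the backward process

**Assumption on the data distribution.** Fix $0<v\le\tau$.

**Assumption 3.1.** There is a positive semidefinite matrix $\Sigma$, possibly random, with $\|\Sigma\|_{\rm op}\le v$ and $\|\Sigma\|_{\rm F}\le\tau$ almost surely, such that

$$\mathbb E\,e^{\langle\xi,X-\mathbb EX\rangle}\le\mathbb E\,e^{\langle\xi,\Sigma\xi\rangle/2}\qquad\text{for all }\xi\in\mathbb R^d.$$

We then write $\pi\in\mathcal C(v,\tau)$. Every sub-Gaussian law with variance proxy $v$ lies in $\mathcal C(v,v\sqrt d)$. A law whose support has diameter $D$ satisfies the assumption with $v=\tau=3D^2$. The dissipativity condition of Strasman et al., $\langle\nabla\log p_0(x),x\rangle\le-\gamma_0|x|^2+\kappa_0$, implies it with $v=\tau=16(d+\kappa_0)/\gamma_0$. Conversely, strict entropy contraction at a single noise level forces $\pi$ to be sub-Gaussian. Appendix A proves these facts.

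**Contraction of relative entropy.** Set $\theta(0)=1$ and

$$\theta(t)=\min\Big\{1,\ \frac vt+\frac{\tau^2}{t^2}\Big\}.$$

**Theorem 3.2.** *Let $\pi\in\mathcal C(v,\tau)$, $t>0$ and $H=\mathrm{KL}(\nu\|p_t)<\infty$.*

*(i) If $t\ge v$, then*
$$\mathrm{KL}(\nu Q_t\|\pi)\le\frac{4vt}{(v+t)^2}\,H+\frac{7\tau}{t}\sqrt H.$$

*(ii) For every $t$,*
$$\mathrm{KL}(\nu Q_t\|\pi)\le C\,\theta(t)\,H.$$
*Moreover, $\|Q_tg\|_{L^n(p_t)}\le\|g\|_{L^2(\pi)}$ for all $g$ whenever $2\le n\le c/\theta(t)$.*

*(iii) If $t\ge(1+\epsilon)v$ with $\epsilon>0$, then, for a constant $C_\epsilon$ depending only on $\epsilon$,*
$$\mathrm{KL}(\nu Q_t\|\pi)\le\big(1-e^{-C_\epsilon(1+\tau^2/t^2)}\big)H.$$

*Proof.* See Appendix C. ∎

**Optimality.** In the spirit of Polyanskiy and Wu (2016), define the forgetting curve

$$F_t(H)=\sup\big\{\mathrm{KL}(\nu Q_t\|\pi):\ d\ge1,\ \pi\in\mathcal C(v,\tau),\ \mathrm{KL}(\nu\|p_t)\le H\big\}.$$

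**Theorem 3.3.** *For all $0<v\le\tau$ and $t,H>0$, the following hold.*

*(a) The curve satisfies*
$$F_t(H)\asymp\min\Big\{H,\ \frac vtH+\min\Big(\frac{\tau^2}{t^2}H,\ \frac\tau t\sqrt H\Big)\Big\}.$$

*(b) As $H\to\infty$, $F_t(H)/H$ tends to $4vt/(v+t)^2$ if $t\ge v$, and to $1$ if $t\le v$.*

*(c) If $t\ge v$, then $F_t(\log2)\ge\big(1-2e^{-\tau^2/(144t^2)}\big)\log2$.*

*(d) Some admissible pair $(\pi,\nu)$ has $\|\nu Q_t-\pi\|_{\rm TV}\ge c\min\{1,\sqrt{\theta(t)H}\}$.*

*Proof.* See Section 5. All examples have dimension at most $\tau^2/v^2$. ∎

For laws on $\mathbb R^d$ with variance proxy $v$, the two theorems give four regimes.

| Noise variance | Worst entropy contraction factor |
|---|---|
| $t\le v$ | $1$ |
| $2v\le t\le cv\sqrt d$ | $1-\exp(-\Theta(dv^2/t^2))$ |
| $v\sqrt d\le t\le vd$ | $\Theta(dv^2/t^2)$ |
| $t\ge vd$ | $\Theta(v/t)$ |

A minorization on a set of typical states cannot detect the third regime. Even for $\pi=\mathcal N(0,vI_d)$, two independent draws $x,x'$ from $p_t$ give Gaussians $Q_t(x,\cdot)$ and $Q_t(x',\cdot)$ whose means are about $\sqrt{2vd/t}$ standard deviations apart. These laws are almost singular when $t\ll vd$.

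**Corollary 3.4.** *Let $\pi\in\mathcal C(v,\tau)$, $t>v$ and $\kappa=(t-v)^2/(t+v)^2$. Then*

$$C_{\rm LS}(p_t)\le\frac{Ct}{\kappa}\exp\Big(\frac{C\tau^2}{\kappa^2t^2}\Big).$$

*Conversely, some $\pi\in\mathcal C(v,\tau)$ has $t+C_{\rm LS}(p_t)\ge\frac t2e^{c\tau^2/t^2}$.*

*Proof.* See Appendix C.3. ∎

**Multimodal data.** When modes are far apart, their weights need not be corrected. Errors within each mode are still forgotten, at a rate independent of the number and positions of the modes.

**Corollary 3.5.** *Let $\pi=\sum_iw_i\pi_i$ with every $\pi_i\in\mathcal C(v,\tau)$, and let $H=\mathrm{KL}(\nu\|p_t)<\infty$. Then $\nu Q_t$ is a mixture $\sum_iw_i'\pi_i'$ with $\sum_iw_i'\,\mathrm{KL}(\pi_i'\|\pi_i)\le C\theta(t)H$.*

*Proof.* Let $p_t^i,Q_t^i$ correspond to $\pi_i$, and write $\nu=fp_t$. Define weights $w_i'$ and probability measures $\nu_i$ by $w_i'\nu_i=w_ifp_t^i$. Bayes' formula gives $\nu Q_t=\sum_iw_i'\nu_iQ_t^i$. The chain rule gives $\sum_iw_i'\mathrm{KL}(\nu_i\|p_t^i)\le H$. Apply Theorem 3.2(ii) to each component. ∎

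## 4 Stability of SGM generation

**Samplers and local errors.** Fix checkpoints $t_1>\dots>t_N=0$ with $t_k\ge2t_{k+1}$. A sampler is any random sequence $(\hat X_1,\dots,\hat X_N)$, not necessarily Markov. Its local errors are $\varepsilon_1=\mathrm{KL}(\mathcal L(\hat X_1)\|p_{t_1})$ and, for $k\ge2$,

$$\varepsilon_k=\mathbb E\,\mathrm{KL}\Big(\mathcal L(\hat X_k\mid\hat X_1,\dots,\hat X_{k-1})\,\Big\|\,Q_{t_{k-1},t_k}(\hat X_{k-1},\cdot)\Big).$$

We assume that they are finite and put $S_k=\sum_{i\le k}\sqrt{\theta(t_i)\varepsilon_i}$.

The checkpoints serve only the analysis, and the numerical grid between them may be arbitrarily fine. For instance, if the sampler follows the backward equation with an adapted drift $b_t$ in place of the score, the usual Girsanov bound reads

$$\varepsilon_k\le\frac12\int_{t_k}^{t_{k-1}}\mathbb E\,|b_t-\nabla\log p_t(\hat X_t)|^2\,dt.$$

For the Euler–Maruyama scheme, $b_t$ is the learned score frozen at the latest grid point. Then $\varepsilon_k$ contains both the approximation and discretization errors.

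**Stability.** Relative entropy has no triangle inequality, so Theorem 3.2 cannot simply be telescoped. The following estimate takes its place.

**Proposition 4.1.** *There is a universal $c_0\in(0,1)$ with the following property. Let $\pi\in\mathcal C(v,\tau)$, and let $\frac12\le g\le\frac32$ with $\pi(g)=1$. For every sampler and every $k$ with $\theta(t_k)\le c_0$,*

$$\big\|Q_{t_k}g(\hat X_k)-1\big\|_{L^2}\le C\big(\sqrt{\theta(t_k)}+S_k\big).$$

*Proof.* See Appendix D. ∎

**Theorem 4.2.** *For every $\pi\in\mathcal C(v,\tau)$ and every sampler,*

$$\|\mathcal L(\hat X_N)-\pi\|_{\rm TV}\le C\sum_{k=1}^N\sqrt{\theta(t_k)\,\varepsilon_k}.$$

*Proof.* For a Borel set $A$, take $g=1+\frac12(\mathbf 1_A-\pi(A))$ and $M_k=Q_{t_k}g-1$. Put $D_k=\mathbb EM_k(\hat X_k)$ and $D_0=0$. We must show $|D_N|\le CS_N$.

*Step 1: one increment.* Let $\mu=\mathcal L(\hat X_k)$, and let $\mu'$ be the law obtained when step $k$ is replaced by the exact one. Then $D_k-D_{k-1}=(\mu-\mu')(M_k)$ and $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{KL}(\mu\|\mu')\le\varepsilon_k$. By Cauchy–Schwarz,

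$$|D_k-D_{k-1}|\le\sqrt{\varepsilon_k}\,\big(\|M_k\|_{L^2(\mu)}+\|M_k\|_{L^2(\mu')}\big).\tag{1}$$

*Step 2: summation.* Let $k_*$ be the largest index with $\theta(t_k)\le\min\{c_0,S_k^2\}$, or $0$ if there is none. Proposition 4.1 gives $|D_{k_*}|\le CS_{k_*}$.

Let $k>k_*$. If $\theta(t_k)>c_0$, use $|M_k|\le\frac12$ in (1). Otherwise $S_k<\sqrt{\theta(t_k)}$, and Proposition 4.1 applies to both the sampler and its modification. In either case $|D_k-D_{k-1}|\le C\sqrt{\theta(t_k)\varepsilon_k}$. Sum over $k>k_*$. ∎

By Theorem 3.3(d), the function $\theta$ cannot be decreased by more than a constant factor at any noise level.

For the Gaussian initialization $\mathcal N(\mathbb EX,TI_d)$ at $t_1=T\ge2v$, Lemma B.3 gives $\varepsilon_1\le4\tau^2/T^2$. Its contribution to the bound is at most $C(\tau\sqrt v\,T^{-3/2}+\tau^2T^{-2})$. A horizon $T\gg v\sqrt d$ therefore suffices for every law with variance proxy $v$.

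## 5 Extremal examples

We prove Theorem 3.3. Rescaling by $t^{-1/2}$ replaces $(v,\tau,t)$ by $(v/t,\tau/t,1)$, so we take $t=1$ and drop the index. The upper bounds follow from Theorem 3.2 and data processing.

**Gaussian data.** Let $\pi=\mathcal N(0,v)$, and let $\nu$ be a translate of $p$ with $\mathrm{KL}(\nu\|p)=H$. Then $\nu Q$ is a translate of $\pi$ with relative entropy $vH/(1+v)$. Its total variation distance to $\pi$ is of order $\min\{1,\sqrt{vH/(1+v)}\}$. This gives the terms involving $v$ in (a) and (d), and settles both when $v\ge1$.

**Scale mixtures.** Let $v\le1$. For $\tau'\in[v,\tau]$, put $d=\lfloor\tau'^2/v^2\rfloor$, so that $\tau'/\sqrt2\le v\sqrt d\le\tau'$. Take

$$\pi=(1-w)\delta_0+w\,\mathcal N(0,vI_d)\in\mathcal C(v,\tau).$$

Then $p=(1-w)\gamma+wP$ with $P=\mathcal N(0,(1+v)I_d)$. The posterior odds of $E=\mathbb R^d\setminus\{0\}$ are $\frac w{1-w}e^{\Lambda(y)}$, where

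$$\Lambda(y)=\frac{v|y|^2}{2(1+v)}-\frac d2\log(1+v).$$

Put $z=\sqrt{H/d}$. Multiplying a Gaussian covariance by $1+z$ costs relative entropy at most $dz^2/4=H/4$. Also, $c_1=\inf_d\mathbb P(d\le\chi^2_d\le d+\sqrt d)$ is positive by the central limit theorem.

*Small errors.* Take $\tau'=\min(\tau,1)$, $w=\frac12$ and $\nu=\mathcal L(\sqrt{1+z}\,Y)$ with $Y\sim p$. Joint convexity gives $\mathrm{KL}(\nu\|p)\le H/4$. The dilation never decreases $\Lambda$. With probability at least $c_1/2$, we have $d\le|Y|^2/(1+v)\le d+\sqrt d$. On that event $\Lambda(Y)\in[0,1]$, and the dilation increases it by at least $v\sqrt{dH}/2$. Hence

$$\nu Q(E)-\pi(E)\ge c\min\{1,\tau'\sqrt H\}.$$

This completes (d). With $b=\min\{H,\tau^2H,\tau\sqrt H\}$, Pinsker's inequality gives $F(H)\ge c\min\{1,b\}$.

*Large errors.* Take $\tau'=\tau$, $A=\frac12\min\{H,v\sqrt{dH}\}$, $w=e^{-A}$ and $\nu=\mathcal N(0,(1+v)(1+z)I_d)$. Then $\mathrm{KL}(\nu\|p)\le A+H/4\le H$. Under $\nu$, we have $\Lambda\ge A$ with probability at least $c_1$, so $\nu Q(E)\ge c_1/2$. Since $\pi(E)=e^{-A}$,

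$$F(H)\ge c_1A/2-\log2\ge cb-\log2.$$

The two bounds give $F(H)\ge cb$, which completes (a).

*Slow forgetting.* Take $\tau'=\tau$, $w=\frac12$ and $\nu=P$. Then $\mathrm{KL}(\nu\|p)\le\log2$ and, identifying laws with densities,

$$\zeta:=\nu Q(\{0\})=\int\frac{P\gamma}{P+\gamma}\le\frac12\int\sqrt{P\gamma}=\frac12\Big(1-\frac{v^2}{(2+v)^2}\Big)^{d/4}\le e^{-\tau^2/72}.$$

The binary entropy of $\zeta$ is at most $2\sqrt\zeta\log2$. Thus $\mathrm{KL}(\nu Q\|\pi)\ge(1-2\sqrt\zeta)\log2$, which is (c).

**Rare atoms.** On $\mathbb R$, take $\pi=(1-w)\delta_0+\frac w2(\delta_x+\delta_{-x})$ with $w=e^{-x^2/(2v)}$. Its even moments satisfy $wx^{2k}\le(2kv/e)^k\le(2k-1)!!\,v^k$, so $\pi\in\mathcal C(v,v)$.

Let $q=\max\{1,\frac{1+v}{2v}\}$ and $\nu=\mathcal N(qx+\sqrt x,1)$. The posterior odds of $x$ against $0$ are at least $\frac12e^{x(y-qx)}$. They tend to infinity in $\nu$-probability as $x\to\infty$. Therefore

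$$\mathrm{KL}(\nu Q\|\pi)\ge(1-o(1))\frac{x^2}{2v},\qquad \mathrm{KL}(\nu\|p)\le\log\frac2w+\frac{((q-1)x+\sqrt x)^2}{2}.$$

The second bound is continuous in $x$ and tends to infinity. The ratio of the two bounds tends to $1/(1+v(q-1)^2)$, which is the limit in (b). ∎

## 6 Discussion

The two terms of $\theta$ describe two kinds of memory. The term $v/t$ is attained by an error in the mean. The term $\tau^2/t^2$ is attained by an error in the norm of the noisy state, which the backward process reads as information about the scale of the data. The theorems show that, in the worst case, no other feature of a sub-Gaussian law is remembered longer.

**Limitations and perspectives.** Our bounds are optimal over $\mathcal C(v,\tau)$, but a given law may forget faster. For log-concave data, the log-Sobolev inequality announced by OpenAI (2026) removes the term in $\tau$. As in Strasman et al., local errors are averaged along the sampler, so they differ from the training loss. Theorem 4.2 concerns unweighted total variation and does not cover deterministic samplers. It would be interesting to know whether $\tau$ can be replaced by the sub-exponential norm of the inner product of two independent centered samples.

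## References

- Ahlswede, R., Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bardet, J.-B., Gozlan, N., Malrieu, F., Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24.
- Block, A., Jia, Z., Polyanskiy, Y., Rakhlin, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.
- Bobkov, S., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Chen, H.-B., Chewi, S., Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.
- Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
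- Chen, Y., Chewi, S., Salim, A., Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Chen, Z., Jiang, C., Wang, Y. (2026). First-order stationarity of reverse diffusions. arXiv:2609.31612.
- Dupuis, B., Farghly, T., Haddouche, M., Durmus, A., Simsekli, U. (2026). Tightening the score matching gap for diffusion models. arXiv:2607.04442.
- Giapitzakis, G., Moitra, A., Risteski, A., Rohatgi, D. (2026). Error accumulation in reverse diffusion with an imperfect score. arXiv:2611.23617.
- Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233.
- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Klartag, B., Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
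- OpenAI (2026). A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math.
- Paouris, G., Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.
- Polyanskiy, Y., Wu, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Trans. Inform. Theory* 62.
- Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Strasman, S., Cardoso, G. V., Le Corff, S., Lemaire, V., Ocello, A. (2026). On forgetting and stability of score-based generative models. arXiv:2601.21868.
- Wang, F.-Y., Wang, J. (2016). Functional inequalities for convolution probability measures. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

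# Appendix

## A Discussion on the assumption

Let $X'$ be an independent copy of $X$, and put $Z=X-X'$. Jensen's inequality gives $\mathbb Ee^{\langle\xi,X-\mathbb EX\rangle}\le\mathbb E\cosh\langle\xi,Z\rangle$.

**Bounded and dissipative data.** Suppose $\mathbb Ee^{|Z|^2/r^2}\le2$. Let $U=Z/|Z|$, with $U=0$ if $Z=0$. Using $|Z|^{2k}\le k!\,r^{2k}e^{|Z|^2/r^2}$ and $\binom{2k}k\ge2^k$,

$$\mathbb E\cosh\langle\xi,Z\rangle\le1+\mathbb E\big[e^{|Z|^2/r^2}(e^{r^2\langle\xi,U\rangle^2/2}-1)\big]\le\tilde{\mathbb E}\,e^{r^2\langle\xi,U\rangle^2}.$$

Here $\tilde{\mathbb E}$ refers to the probability with density proportional to $e^{|Z|^2/r^2}$. Taking $\Sigma=2r^2UU^{\top}$ shows that $\pi\in\mathcal C(2r^2,2r^2)$. For a support of diameter $D$, take $r^2=D^2/\log2$.

Under dissipativity, $s\mapsto p_0(se)s^{-\kappa_0}e^{\gamma_0s^2/2}$ is nonincreasing for every unit vector $e$. Thus $\gamma_0|X|^2$ is stochastically dominated by $\chi^2_{d+\kappa_0}$. For $r^2=8(d+\kappa_0)/\gamma_0$, we get $\mathbb Ee^{|Z|^2/r^2}\le(1-4/(\gamma_0r^2))^{-(d+\kappa_0)}\le2$.

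**Lemma A.1.** *Let $\pi\in\mathcal C(v,\tau)$ be centered, and let $\frac12\le g\le\frac32$ with $\pi(g)=1$. Then $g\pi\in\mathcal C(\frac92v,\frac92\tau)$, and its mean $\bar x$ satisfies $|\bar x|^2\le v$.*

*Proof.* We have

$$\mathbb E[g(X)g(X')\cosh\langle\xi,Z\rangle]\le1+\tfrac94\mathbb E[\cosh\langle\xi,Z\rangle-1]\le\mathbb E\cosh\langle\tfrac32\xi,Z\rangle.$$

Hence $\frac94(\Sigma+\Sigma')$ is a proxy, where $\Sigma'$ is an independent copy of $\Sigma$. The bound on $\bar x=\mathbb E[(g(X)-1)X]$ follows from $\mathrm{Cov}(X)\preceq vI_d$. ∎

**Necessity.** For any $\pi$ and $\nu=f^2p_t$, the chain rule and the Gaussian log-Sobolev inequality give

$$\mathrm{KL}(\nu\|p_t)-\mathrm{KL}(\nu Q_t\|\pi)=\mathbb E\,\mathrm{Ent}_{\mathcal N(X,tI_d)}(f^2)\le2t\int|\nabla f|^2dp_t.\tag{2}$$

A contraction factor $\eta<1$ therefore implies $C_{\rm LS}(p_t)\le t/(1-\eta)$. By Herbst's argument, $p_t$ has variance proxy $t/(1-\eta)$. So $\pi$ has variance proxy $t\eta/(1-\eta)$.

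## B Replica estimates

In Appendices B and C, we center $\pi\in\mathcal C(v,\tau)$, rescale to $t=1$ and drop the index $t$. Define

$$L_g(y)=\mathbb E\big[g(X)e^{\langle X,y\rangle-|X|^2/2}\big],\qquad L=L_1=\frac{dp}{d\gamma},\qquad m=\nabla\log L.$$

Then $Qg=L_g/L$, and $m(y)$ is the mean of $Q(y,\cdot)$. The function $\log L$ is convex, with $-\frac12\mathbb E|X|^2\le\log L(y)\le\frac12|y|^2$, so $m$ grows at most linearly. Moreover,

$$\mathrm{KL}(Q(y,\cdot)\|\pi)=\langle m(y),y\rangle-\frac12\int|x|^2Q(y,dx)-\log L(y),\tag{3}$$

so the second moment of $Q(y,\cdot)$ grows at most quadratically.

Any $\nu$ of finite entropy relative to $p$ or $\gamma$ has a finite second moment. The following quantities are therefore finite:

$$H=\mathrm{KL}(\nu\|p),\quad H_0=\mathrm{KL}(\nu\|\gamma),\quad\ell=\int\log L\,d\nu=H_0-H,$$

$$a=\mathrm{KL}(\nu Q\|\pi),\quad R=\int|m|^2d\nu.$$

**Lemma B.1.** *Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and $v\|A\|_{\rm op}<1$. Then*

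$$\log\int\exp\Big(\sum_{i<j}A_{ij}\langle x_i,x_j\rangle\Big)d\pi^{\otimes n}\le\frac{\tau^2\|A\|_{\rm F}^2}{4(1-v\|A\|_{\rm op})}.$$

*Proof.* The exponent is affine in each $x_i$. By Assumption 3.1, the integral can only increase when we replace the $x_i$, one at a time, by independent vectors $\Sigma_i^{1/2}G_i$ with $G_i\sim\gamma$.

Given the $\Sigma_i$, the result is $\det(I-M)^{-1/2}$, where $M$ has blocks $A_{ij}\Sigma_i^{1/2}\Sigma_j^{1/2}$. We have $\mathrm{tr}\,M=0$, $\|M\|_{\rm op}\le v\|A\|_{\rm op}$ and $\|M\|_{\rm F}^2=\sum A_{ij}^2\,\mathrm{tr}(\Sigma_i\Sigma_j)\le\tau^2\|A\|_{\rm F}^2$. Apply $-\log(1-x)\le x+x^2/(2(1-|x|))$ to each eigenvalue. ∎

**Lemma B.2.** *Let $(Y,Y')$ be random vectors with $Y\sim\nu$ and $H'=\mathrm{KL}(\mathcal L(Y')\|\gamma)<\infty$. Given $(Y,Y')$, draw $X^1,\dots,X^n$ independently from $Q(Y,\cdot)$. Let $h_n$ be the entropy of their joint law relative to $\pi^{\otimes n}$. Then, for $n\ge1$ and $u>v$,*

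$$na\le h_n\le H'-n\ell-n\,\mathbb E\langle m(Y),Y'-Y\rangle+\binom n2R,\tag{4}$$

$$\frac{n-1}2R\le(n-1)u\,\frac{h_n}n+\frac{\tau^2}{4(u-v)}.\tag{5}$$

*Proof.* The lower bound in (4) is superadditivity of entropy relative to a product measure.

Put $S=\sum_iX^i$. The function $e^{\langle S,y\rangle-|S|^2/2}$ is the density of $\pi^{\otimes n}(dx)\,\mathcal N(S,I_d)(dy)$ relative to $\pi^{\otimes n}\otimes\gamma$. Data processing against that measure gives

$$h_n\le\mathrm{KL}\big(\mathcal L(X^1,\dots,X^n,Y')\,\|\,\pi^{\otimes n}\otimes\gamma\big)-\mathbb E\langle S,Y'\rangle+\tfrac12\mathbb E|S|^2.$$

By the chain rule and convexity, the first term is at most $H'+n\,\mathbb E\,\mathrm{KL}(Q(Y,\cdot)\|\pi)$. Insert (3) and $\mathbb E|S|^2=n\mathbb E|X^1|^2+n(n-1)R$. The terms $\mathbb E|X^1|^2$ cancel, which gives (4).

Inequality (5) is trivial for $n=1$. For $n\ge2$, use (DV) and Lemma B.1 with off-diagonal entries $1/((n-1)u)$:

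$$\frac{nR}{2u}\le h_n+\frac{n\tau^2}{4(n-1)u(u-v)}.$$

Multiply by $(n-1)u/n$. ∎

**Lemma B.3.** *Let $v<1$ and $\delta=\tau/(1-v)$. Put $J=\mathrm{KL}(p\|\gamma)$ and $R_0=\int|m|^2dp$. Then:*

1. *$J\le R_0\le2\delta^2$.*
2. *$-\ell\le2\delta\sqrt{H_0}+\delta^2$ and $-\ell\le2\delta\sqrt H$.*
3. *$\int L^{-s}d\gamma\le e^{s(s+1)\delta^2}$ for $s\ge0$.*

*Proof.* Take $\nu=p$, $Y'=Y$ and $n=2$ in (4), to get $0\le h_2\le R_0-J$. Then (5) gives $(1-u)R_0\le\tau^2/(2(u-v))$. The choice $u=(1+v)/2$ proves the first claim.

For general $\nu$, convexity of $\log L$ along an optimal coupling with $p$, followed by (T), gives

$$\ell\ge J-\sqrt{R_0}\,W_2(\nu,p)\ge J-2\delta\big(\sqrt{H_0}+\sqrt J\big)\ge-2\delta\sqrt{H_0}-\delta^2.$$

Equivalently, $\sqrt H\le\sqrt{H_0}+\delta$. Hence $-\ell=H-H_0\le H-(\sqrt H-\delta)_+^2\le2\delta\sqrt H$.

Finally, (DV) gives $\log\int L^{-s}d\gamma=\sup_\nu(-s\ell-H_0)\le s(s+1)\delta^2$. ∎

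## C Proof of the forgetting bounds

### C.1 Proof of Theorem 3.2(i)

By data processing we may assume $v<1$ and $H>0$. We use two facts due to Föllmer (see Lehec, 2013). First, for any Brownian motion $B$ and adapted drift $b$,

$$\mathrm{KL}\Big(\mathcal L\Big(B_1+\int_0^1b_s\,ds\Big)\,\Big\|\,\gamma\Big)\le\frac12\mathbb E\int_0^1|b_s|^2ds.$$

Second, on a suitable filtered space, any $\nu$ of finite entropy is such a law, with equality. We can therefore write $Y=B_1+V\sim\nu$, where $\mathrm{KL}(\mathcal L(B_1+\lambda V)\|\gamma)\le\lambda^2H_0$ for every $\lambda$.

Fix $v<u\le1$ and put $q=(1+u)/(2u)\ge1$. For $n\in\{\lfloor q\rfloor,\lceil q\rceil\}$ we have $(n-1)u\le1$. Apply Lemma B.2 with $Y'=B_1+(n/q)V$. Dividing (4) by $n$ and using (5),

$$\big(1-(n-1)u\big)a\le\frac n{q^2}H_0-\ell-\Big(\frac nq-1\Big)\mathbb E\langle m(Y),V\rangle+\frac{\tau^2}{4(u-v)}.$$

Both sides are affine in $n$, so the inequality also holds at $n=q$. There the term containing $V$ vanishes. Since $H_0=H+\ell$,

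$$\frac{1+u}2\,a\le\frac{2u}{1+u}H-\frac{1-u}{1+u}\,\ell+\frac{\tau^2}{4(u-v)}.$$

Lemma B.3 gives $-(1-u)\ell\le2\tau\sqrt H$. Also, $u\mapsto4u/(1+u)^2$ is $4$-Lipschitz on $[0,1]$. Thus

$$a\le\frac{4v}{(1+v)^2}H+4(u-v)H+4\tau\sqrt H+\frac{\tau^2}{2(u-v)}.$$

This remains true for $u>1$, because the first two terms then add up to at least $H$. Choose $u-v=\tau/\sqrt{8H}$ and note that $4+2\sqrt2<7$. ∎

### C.2 Proof of Theorem 3.2(ii)

We may assume that $\theta=v+\tau^2$ is smaller than a universal constant.

*Step 1: Gaussian moments.* Let $\pi(g)=0$ and $\|g\|_{L^2(\pi)}=1$. We claim that $\|L_g\|_{L^r(\gamma)}\le C\sqrt{r\theta}$ for even $r\le c/\theta$. By density and Fatou's lemma, we may take $g$ bounded and compactly supported. Then

$$L_g^z(y)=\mathbb E\big[g(X)e^{z\langle X,y\rangle-z^2|X|^2/2}\big]$$

is entire in $z\in\mathbb C$. Let half of $z_1,\dots,z_r$ equal $z$ and half equal $\bar z$. Gaussian integration gives

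$$\int|L_g^z|^rd\gamma=\int\prod_ig(x_i)\exp\Big(\sum_{i<j}z_iz_j\langle x_i,x_j\rangle\Big)d\pi^{\otimes r}.$$

Apply Cauchy–Schwarz, then Lemma B.1 with $A_{ij}=2\,\mathrm{Re}(z_iz_j)$ for $i\ne j$. Both norms of $A$ are at most $2r|z|^2$. We obtain $\|L_g^z\|_{L^r(\gamma)}\le e$ on the circle $|z|=\rho$, where $\rho^{-2}=4rv+\sqrt r\,\tau$. For $r\theta$ small enough, $\rho\ge2$.

By Cauchy's formula and Minkowski's inequality, the $j$-th Taylor coefficient in $z$ has $L^r(\gamma)$ norm at most $e\rho^{-j}$. The constant coefficient is zero. The linear coefficient is $\langle\mathbb E[g(X)X],y\rangle$, whose norm is at most $\sqrt{rv}$. Evaluating at $z=1$,

$$\|L_g\|_{L^r(\gamma)}\le\sqrt{rv}+2e\rho^{-2}\le C\sqrt{r\theta}.$$

*Step 2: change of measure.* By Cauchy–Schwarz and Lemma B.3,

$$\int|Qg|^rdp=\int|L_g|^rL^{1-r}d\gamma\le\|L_g\|_{L^{2r}(\gamma)}^r\,e^{2r^2\delta^2}.$$

Since $\delta^2\le4\theta$, we get $\|Qg\|_{L^r(p)}\le K\sqrt r$ for even $r\le c/\theta$, with $K=C\sqrt\theta$.

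*Step 3: hypercontractivity.* Let $n\le c/\theta$ be even, with $c$ so small that $4e^2K^2n\le1$. Let $Z,Z'$ be independent copies of the centered variable $Qg(Y)$, where $Y\sim p$. By the usual symmetrization, for every real $s$,

$$\mathbb E(1+sZ)^n\le\mathbb E\big(1+s(Z-Z')\big)^n\le1+\sum_{j=1}^{n/2}\Big(\frac{en}{2j}\Big)^{2j}(8K^2js^2)^j.$$

The $j$-th term is at most $(n/2j)^js^{2j}\le\binom{n/2}{j}s^{2j}$. So the right side is at most $(1+s^2)^{n/2}$. By homogeneity and continuity, $\|Qf\|_{L^n(p)}\le\|f\|_{L^2(\pi)}$ for all $f$. Real exponents follow by monotonicity, after decreasing $c$.

*Step 4: entropy.* The passage from hypercontractivity to entropy goes back to Ahlswede and Gács (1976). Take $f=(d(\nu Q)/d\pi)^{1/2}$. By Jensen's inequality and (DV),

$$\frac a2=\int Q(\log f)\,d\nu\le\int\log Qf\,d\nu\le\frac Hn+\log\|Qf\|_{L^n(p)}\le\frac Hn.$$

Take $n\asymp1/\theta$. ∎

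### C.3 Proof of Corollary 3.4 and Theorem 3.2(iii)

*Step 1: a defective inequality.* Put $\mathcal E(f)=\int|\nabla f|^2dp$ and $D=49\tau^2/\kappa^2$. Part (i) gives $H-a\ge\kappa H-7\tau\sqrt H\ge\frac\kappa2(H-D)$. By (2), every bounded Lipschitz $f$ satisfies

$$\mathrm{Ent}_p(f^2)\le\frac4\kappa\mathcal E(f)+D\int f^2dp.\tag{6}$$

If $p(f\ne0)\le\zeta:=e^{-D-1}$, Jensen's inequality gives $\mathrm{Ent}_p(f^2)\ge(D+1)\int f^2dp$. Such functions therefore satisfy $\int f^2dp\le4\mathcal E(f)/\kappa$.

*Step 2: a Poincaré inequality.* Lemmas B.1 and B.3 show that $\int L^2d\gamma=\int e^{\langle x_1,x_2\rangle}d\pi^{\otimes2}$ and $\int L^{-1}d\gamma$ are both at most $e^D$.

Let $f$ have median zero under $p$, and let $s\ge0$ be minimal with $p(f>s)\le\zeta$. If $s>0$, put $\psi=\min(f_+/s,1)$. The sets $\{\psi=0\}$ and $\{\psi=1\}$ have $p$-measure at least $\zeta$. By Cauchy–Schwarz they have $\gamma$-measure at least $\zeta^2e^{-D}$. Hence

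$$\zeta^2e^{-D}\le\int|\psi-\gamma(\psi)|\,d\gamma\le2\int|\nabla\psi|\,d\gamma\le\frac{2e^{D/2}}s\sqrt{\mathcal E(f)}.$$

Thus $s^2\le Ce^{7D}\mathcal E(f)$. Write $f_+\le s+(f-s)_+$, apply Step 1 to $(f-s)_+$, and repeat for $-f$. This gives a Poincaré constant $C_{\rm P}\le C\kappa^{-1}e^{7D}$.

Rothaus' lemma (Bakry et al., 2014, Proposition 5.1.3) turns (6) into $C_{\rm LS}(p)\le2/\kappa+(1+D/2)C_{\rm P}$. This is the upper bound of Corollary 3.4.

*Step 3: contraction.* Let $0<t'<1$ and $h=1-t'$. By truncation and lower semicontinuity, it suffices to treat $\nu=fp$ with $f$ bounded above and away from zero. The law $\nu Q_{1,t'}$ has density $f_h(x)=\mathbb Ef(x+B_h)$ relative to $p_{t'}$. Let $\tilde H$ be its relative entropy. The chain rule and (T), applied to the means, give

$$H-\tilde H=\int\mathrm{Ent}_{\mathcal N(x,hI_d)}(f)\,p_{t'}(dx)\ge\frac h2\int\frac{|\nabla f_h|^2}{f_h}dp_{t'}\ge\frac{h\tilde H}{C_{\rm LS}(p_{t'})}.$$

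This recovers the estimate of Y. Chen et al. (2022):

$$a\le\tilde H\le\Big(1-\frac h{h+C_{\rm LS}(p_{t'})}\Big)H.$$

Taking $t'=(1+v)/2$ and using Step 2 proves (iii). Taking $t'=\frac12$ in the example for Theorem 3.3(c), and rescaling, proves the lower bound of Corollary 3.4. ∎

## D Proof of Proposition 4.1

Center $\pi$. For $i\le k$, put $s_i=1/t_i$, $Y_i=s_iX_{t_i}$ and $\hat Y_i=s_i\hat X_i$, with $s_0=0$ and $Y_0=\hat Y_0=0$. By time inversion, $Y_i=s_iX+W_{s_i}$ for a Brownian motion $W$. The law of $(Y_1,\dots,Y_i)$ has density $L_i(y_i)$ relative to that of $(W_{s_1},\dots,W_{s_i})$, where now

$$L_i(y)=\mathbb E\,e^{\langle X,y\rangle-s_i|X|^2/2}.$$

The numbers $\theta_i=vs_i+\tau^2s_i^2$ at least double at each step, so $\sum_{i\le j}\sqrt{\theta_i}\le4\sqrt{\theta_j}$. Define

$$e_i=\mathbb E\,\mathrm{KL}\Big(\mathcal L(\hat Y_i-\hat Y_{i-1}\mid\hat Y_{<i})\,\Big\|\,\mathcal N\big(0,(s_i-s_{i-1})I_d\big)\Big),$$

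$$\ell_i=\mathbb E\log L_i(\hat Y_i),\qquad U=\sum_{i\le k}\sqrt{\theta_i(1+e_i)}.$$

Since $\mathrm{KL}(\mathcal L(\hat X_i)\|p_{t_i})\le\sum_{j\le i}\varepsilon_j$, every $\hat Y_i$ is square integrable. These quantities are therefore finite, and

$$e_i=\varepsilon_i+\ell_i-\ell_{i-1}.\tag{7}$$

### D.1 A multiscale replica estimate

**Lemma D.1.** *Let $\pi\in\mathcal C(v,\tau)$ be centered and $\theta_k\le\frac18$. For any sequence $(\hat Y_i)$ with finite $e_i$,*

$$-CU\le\ell_k\le C(U+U^2).$$

*Proof. Lower bound.* Let $m_i=\nabla\log L_i(Y_i)=\mathbb E[X\mid Y_i]$ and $J_i=\mathbb E\log L_i(Y_i)$. After rescaling, Lemma B.3 gives $0\le J_i\le s_i\mathbb E|m_i|^2\le3\theta_i\le1$.

Couple the two sequences step by step. Given the joint past, draw their increments from an optimal coupling of their conditional laws given their own pasts. Then $Y$ remains Markov in the joint filtration, so $(m_i)$ is a martingale in it.

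Let $\Delta_i$ be the increment of $\hat Y$ minus that of $Y$. The analogue of $e_i$ for $Y$ is $J_i-J_{i-1}\le1$. Thus (T) gives $\|\Delta_i\|_{L^2}\le\sqrt{2s_i}(\sqrt{e_i}+1)$. By convexity of $\log L_k$,

$$\ell_k\ge J_k+\sum_i\mathbb E\langle m_k,\Delta_i\rangle=J_k+\sum_i\mathbb E\langle m_i,\Delta_i\rangle\ge-CU.$$

*Upper bound.* Let $n=q_1\ge\dots\ge q_k\ge1$ be powers of two with $\sum_iq_i\theta_i\le\frac12$. At level $i$, divide $\{1,\dots,n\}$ into consecutive blocks of size $q_i$. Build $n$ copies of $\hat Y$ on the resulting tree. Copies in the same level-$i$ block share their first $i$ steps. Different blocks draw step $i$ independently given the past. Build copies $W^1,\dots,W^n$ of the Brownian sequence in the same way.

By the chain rule, the relative entropy between the two trees is $\sum_i(n/q_i)e_i$. For $j\ne j'$, let $A_{jj'}=s_i$, where $i$ is the last level shared by $j$ and $j'$, and let $A_{jj}=0$. Gaussian integration gives

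$$\mathbb E\prod_jL_k(W^j_{s_k})=\int\exp\Big(\sum_{j<j'}A_{jj'}\langle x_j,x_{j'}\rangle\Big)d\pi^{\otimes n}.$$

Each row of $A$ has at most $q_i$ entries equal to $s_i$. Hence $\|A\|_{\rm op}\le\sum_iq_is_i$ and $\|A\|_{\rm F}^2\le n\sum_iq_is_i^2$. Apply (DV) and Lemma B.1, then divide by $n$:

$$\ell_k\le\sum_i\Big(\frac{e_i}{q_i}+q_i\theta_i\Big).$$

It remains to choose the $q_i$. Put $\bar e_i=1+\max_{i\le j\le k}e_j$ and $\bar U=\sum_i\sqrt{\theta_i\bar e_i}\le4U$. Let $q_i$ be the largest power of two not exceeding

$$\max\Big\{1,\ \frac{\sqrt{\bar e_i/\theta_i}}{4(1+\bar U)}\Big\}.$$

This sequence is nonincreasing, and

$$\sum_iq_i\theta_i\le\sum_i\theta_i+\frac{\bar U}{4(1+\bar U)}\le\min\{\tfrac12,2\bar U\},\qquad\sum_i\frac{e_i}{q_i}\le8\bar U(1+\bar U).$$

The upper bound follows. ∎

### D.2 Completion of the proof

Take $c_0$ small, and write $M=Q_{t_k}g(\hat X_k)-1$ and $\Gamma=\sqrt{\theta_k}+S_k$.

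*Step 1: bounding $U$.* Lemma D.1, applied to each initial segment, gives $\max_{i\le k}|\ell_i|\le C(1+U)^2$. By (7),

$$U\le S_k+C\sqrt{\theta_k}\,(1+U).$$

Since $\theta_k\le c_0$ and $U<\infty$, we obtain $U\le C\Gamma$.

*Step 2: the mean of $M$.* Let $\bar x$ be the mean of $g\pi$, and let $\tilde L_k$ correspond to the centered version of $g\pi$. Then

$$\log(1+M)=\langle\bar x,\hat Y_k\rangle-\tfrac12s_k|\bar x|^2+\log\tilde L_k(\hat Y_k-s_k\bar x)-\log L_k(\hat Y_k).$$

By (T), $|\mathbb E(\hat Y_i-\hat Y_{i-1})|\le\sqrt{2s_ie_i}$. As $|\bar x|^2\le v$, the first two terms have expectation at least $-CU$.

For the shifted sequence $\hat Y_i-s_i\bar x$, the analogue of $e_i$ is at most $2e_i+s_i|\bar x|^2\le2e_i+1$. Lemmas A.1 and D.1 then bound the expectation of the third term below by $-CU$. Lemma D.1 also bounds the last term. Thus

$$\mathbb EM\ge\mathbb E\log(1+M)\ge-C(\Gamma+\Gamma^2).$$

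Replacing $g$ by $2-g$ changes the sign of $M$. Since $|M|\le\frac12$, we conclude that, for every sampler,

$$|\mathbb EM|\le C\big(\sqrt{\theta_k}+S_k\big).\tag{8}$$

*Step 3: the second moment.* Let $Z=\lfloor M/\sqrt{\theta_k}\rfloor$ and $\sigma=\|M\|_{L^2}/\sqrt{\theta_k}$. The variable $Z$ takes finitely many values, and its Shannon entropy satisfies

$$\mathsf H(Z)\le\mathbb E|Z|+\log\sum_{z\in\mathbb Z}e^{-|z|}\le\sigma+2.$$

Conditioning on $Z=z$ produces another sampler, with local errors $\varepsilon_i^z$. By the chain rule, with $I$ denoting mutual information,

$$\mathbb E\,\varepsilon_i^Z=\varepsilon_i+I(Z;\hat X_i\mid\hat X_{<i})\le\varepsilon_i+\sigma+2.$$

Apply (8) to each conditioned sampler, and use $|M-\mathbb E[M\mid Z]|\le\sqrt{\theta_k}$. Minkowski's inequality gives

$$\sigma\sqrt{\theta_k}\le C\Big(\sqrt{\theta_k}+\sum_{i\le k}\sqrt{\theta_i(\varepsilon_i+\sigma+2)}\Big)\le C\big(\sqrt{\theta_k}+S_k+\sqrt{\theta_k\sigma}\big).$$

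Absorbing the last term by Young's inequality yields $\|M\|_{L^2}\le C(\sqrt{\theta_k}+S_k)$. ∎
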